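# Tolerance-Constrained Learning Is NP-Hard Even with Deep Networks of Subexponential Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a linear classifier under a false-positive tolerance $\tau$ is NP-hard, and a common response to such hardness is to train a much larger model. We prove that in the worst case this does not help. Suppose that some linear classifier on $\mathbb R^d$ has false-positive and false-negative rates at most $\tau$. Unless NP = RP, no polynomial-time learner can noticeably beat random guessing with a ReLU network satisfying $\text{depth}\times\log(\text{size})\le\tau d^{1-\varepsilon}$, whatever its weights. For constant $\tau$, this covers all networks of polynomial size and depth $d^{0.99}$. The theorem also covers ensembles, forests and nearest-neighbor rules of subexponential size, and polynomial kernels of nearly linear degree. For ReLU networks, both the smallest tolerance and the input precision in the theorem are optimal up to a factor $d^{\varepsilon}$, under standard assumptions. We also show that a network with any unbounded number of hidden units is NP-hard to weakly learn by these models, even without noise.

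## 1 Introduction

A screening test or an intrusion detector is useful only if false alarms are rare. Its designer therefore fixes a tolerance $\tau$ for the false-positive rate (FPR) and asks for the largest true-positive rate (TPR) within it. This is Neyman–Pearson classification (Scott and Nowak, 2005; Rigollet and Tong, 2011). Zhang et al. (2018) show that its ranking form is NP-hard to solve exactly for linear scores, and they optimize a convex upper bound instead. A user, however, needs neither an exact optimum nor a linear score. The real question is this: *if an excellent linear classifier exists, can we efficiently find any useful classifier?*

Earlier answers fall into three groups.

- The first proves NP-hardness when the learner must output a small model, such as a three-node network (Blum and Rivest, 1992), a halfspace (Ben-David et al., 2003; Feldman et al., 2009; Guruswami and Raghavendra, 2009), or a function of constantly many constant-degree polynomial thresholds (Bhattacharyya et al., 2018). These results leave room for overparameterized models, which can be easier to train (Livni et al., 2014).
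- The second excludes every model, but under average-case or cryptographic assumptions (Daniely, 2016; Daniely and Vardi, 2021; Tiegel, 2023).
- The third explains the gap between the other two: a many-one reduction from NP cannot exclude all circuits unless the polynomial hierarchy collapses (Applebaum et al., 2008).

Large ReLU networks simulate circuits, so one might expect them to lie beyond the reach of NP-hardness.

This paper shows that they do not, even at subexponential size or nearly linear depth. The reduction has two stages. The first turns the recent hardness of the minimum distance problem (Hair and Sahai, 2026) into a random vector with two properties. For a satisfiable formula, one fixed linear form usually vanishes on it. For an unsatisfiable formula, every fixed low-degree polynomial has constant sign near it, except with exponentially small probability. The second stage adds independent copies of this vector at rapidly decreasing scales and places the class label below the last scale. Each scale freezes one more layer of the network, so the label does not reach the output.

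## 2 From Linear Classifiers to Adaptive Sign Tests

Let $\mathbb P^+$ and $\mathbb P^-$ be the distributions of positive and negative instances in $\mathbb R^d$. For $h:\mathbb R^d\to\{0,1\}$, write $\mathrm{TPR}(h)=\mathbb P^+(h=1)$ and $\mathrm{FPR}(h)=\mathbb P^-(h=1)$. The Neyman–Pearson problem is

$$\max_h\ \mathrm{TPR}(h)\qquad\text{s.t.}\qquad \mathrm{FPR}(h)\le\tau. \tag{1}$$

Raising alarms at random gives $\mathrm{TPR}=\mathrm{FPR}$. We therefore measure a classifier by its *advantage*

$$\mathrm{adv}(h)=\mathrm{TPR}(h)-\mathrm{FPR}(h).$$

The pair $(\mathbb P^+,\mathbb P^-)$ is **$\tau$-separable** if some linear classifier $\mathbb I(w^\top x>0)$ has $\mathrm{FPR}\le\tau$ and $\mathrm{TPR}\ge1-\tau$.

We describe a model only by how it accesses its input. Logarithms are to base 2.

**Definition 1.** Let $D,k,q$ be positive integers. A classifier belongs to $\mathcal T(D,k,q)$ if it can be evaluated in $D$ rounds of the following kind. In each round it chooses at most $2^k$ real polynomials of degree at most $q$, as an arbitrary function of the earlier answers. It is then told the sign, in $\{-1,0,1\}$, of each polynomial at the input $x$. The output is an arbitrary function of all the answers.

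Neither the coefficients nor the computation between rounds is restricted.

A *piecewise-linear network* has two kinds of hidden units. One applies a piecewise-linear activation to an affine combination of inputs and units in earlier layers. The other takes the maximum of some inputs and such units. The score is an affine combination of inputs and hidden units. The *size* counts units, wires and activation breakpoints. This includes ReLU and threshold networks with convolutions, max-pooling and skip connections.

**Proposition 1.** *Let $f$ be computed by a piecewise-linear network with $L$ hidden layers, size $S\ge2$ and arbitrary real weights. For every threshold $b$, the classifier $\mathbb I(f(x)>b)$ belongs to $\mathcal T(L+1,\lceil2\log S\rceil,1)$.*

*Proof.* Suppose the answers so far express every unit below layer $\ell$ as a known affine function of $x$. Compare each pre-activation in layer $\ell$ with its breakpoints, and compare all pairs of arguments of each maximum. These are at most $S^2$ affine tests, and their answers express layer $\ell$ in the same way. After $L$ rounds the score is a known affine function, and one more test compares it with $b$. ∎

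The main result is the following.

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. Let $\tau=\tau(d)\in(0,1/6]$, and let $D,k,q$ be positive integer functions of $d$, computable in time $\mathrm{poly}(d)$. Suppose that for all large $d$,*

$$q\le k\qquad\text{and}\qquad Dk\le\tau d^{1-\varepsilon}. \tag{2}$$

*The input is a pair of circuits that sample $\mathbb P^+$ and $\mathbb P^-$ on $\mathbb Z^d$, with at most $Dkq^3d^{\varepsilon}$ bits per coordinate. It is NP-hard, under deterministic many-one reductions, to distinguish the following cases.*

- **YES:** *$(\mathbb P^+,\mathbb P^-)$ is $\tau$-separable.*
- **NO:** *$|\mathrm{adv}(h)|\le2^{-k}$ for every $h\in\mathcal T(D,k,q)$.*

Both cases are invariant under rescaling, so the instances may also be placed in the unit ball. Some consequences are:

- For constant $\tau$, the theorem covers networks of any polynomial size and depth $d^{0.99}$. It also covers constant depth with size $2^{d^{0.99}}$, and depth $d^{0.49}$ with size $2^{d^{0.49}}$.
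- For $\tau=d^{-1+\varepsilon}$, it still covers depth $d^{\varepsilon/4}$ together with size $2^{d^{\varepsilon/4}}$.
- The NO case holds for all thresholds at once, so the whole ROC curve lies within $2^{-k}$ of the diagonal. Relaxing the constraint in (1) does not help.

Table 1 lists other models to which the theorem applies.

| Model | Rounds | Tests per round | Degree |
|---|---|---|---|
| Polynomial kernel of degree $q$, any number of support vectors | 1 | 1 | $q$ |
| Any function of $S$ halfspaces (boosting, polytopes, oblique forests) | 1 | $S$ | 1 |
| Euclidean nearest-neighbor voting among $S$ prototypes | 1 | $S^2$ | 1 |
| Any computation on $S$ affine features, each rounded to a $p$-bit float | 1 | $2^pS$ | 1 |
| Piecewise-linear network with $L$ hidden layers and size $S$ | $L+1$ | $S^2$ | 1 |

*Table 1: Common models as adaptive sign tests.*

### 2.1 Comparison to Alternative Results

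**NP-hardness for restricted models.** The closest earlier theorem is that of Bhattacharyya et al. (2018). In our notation it treats one round, with the number of tests, their degree, the noise rate and the advantage all constant. Khot and Saket (2011) and Ghoshal and Saket (2021) treat functions of constantly many halfspaces for other targets. Alekhnovich et al. (2008) exclude unions of polynomially many halfspaces for learning DNF formulas to high accuracy. Hirahara (2022) excludes arbitrary programs that are larger than the target by a subpolynomial factor. None of these results covers ReLU networks of arbitrary polynomial size.

**Hardness under stronger assumptions.** Daniely (2016) and Tiegel (2023) exclude all efficient hypotheses, using assumptions on random XOR formulas and on lattice problems. Daniely and Vardi (2021) do so for very small noise-free networks, using local pseudorandom generators. Our results allow fewer hypotheses but need only NP ≠ RP.

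**Subsampling algorithms.** Condition (2) requires $\tau\ge d^{-1+\varepsilon}$. The subsampling method of Kearns and Li (1993) shows that this is nearly necessary, since it takes polynomial time when $\tau=O(\log d/d)$.

**Proposition 2** (after Kearns and Li). *Let $\tau\le1/100$. Given samples with $B$-bit coordinates from a $\tau$-separable pair, a linear classifier of advantage at least $1/2$ can be found with probability at least $2/3$ in time $2^{O(\tau d)}\,\mathrm{poly}(d,B)$.*

**The barrier for general circuits.** For piecewise-linear networks we have $q=1$, so Theorem 1 uses at most $Dkd^\varepsilon$ bits per coordinate. The argument of Applebaum et al. (2008) shows that about $Dk$ bits are necessary.

**Proposition 3.** *Let $k\ge2$. If the problem in Theorem 1 is NP-hard under many-one reductions with at most $D\lfloor k-\log d\rfloor$ bits per coordinate, then the polynomial hierarchy collapses.*

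Thus, within the range (2), hardness persists until the model is within a factor $d^\varepsilon$ of being able to read its entire input.

## 3 The Multi-Scale Reduction

This section gives the construction, and Section 5 gives the proofs. From here on, $\|\cdot\|$ is the maximum norm.

### 3.1 From Sparse Codewords to Random Directions

We use the following theorem as a black box.

**Theorem 2** (Hair and Sahai, 2026, for the field $\mathbb Q$). *Fix $\gamma\in(0,1)$. Given a linear code $C\subseteq\mathbb Q^n$ and an integer $s$, it is NP-hard under deterministic many-one reductions to distinguish whether some nonzero codeword has Hamming weight at most $s$, or every nonzero codeword has weight greater than $sn^{1-\gamma}$.*

We need a version in which "nonzero" is replaced by "not too small" and all numbers are short. Tensor powers provide both.

**Lemma 1** (Random directions). *Fix a rational $\gamma\in(0,1)$ and a constant $d_0$. From a 3SAT formula one can compute in polynomial time:*

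- *integers $d\ge d_0$, $r\le d$ and $H$, where $d<H\le2^{d^\gamma}$ and $d$ is polynomially bounded;*
- *a rational $\rho\in[1/(2d),1]$;*
- *a vector $\sigma\in\mathbb Z^r$ and a list $\mathcal G$ of vectors in $\mathbb Z^r$, all of norm at most $H$, where the length of $\mathcal G$ is a power of two.*

*For $g$ drawn uniformly from $\mathcal G$, the following hold.*

1. *If the formula is satisfiable, some $w\in\mathbb Z^r$ has $w^\top\sigma>0$ and $\Pr(w^\top g\ne0)\le\rho d^{-1+\gamma}$.*
2. *If the formula is unsatisfiable, then*

$$\Pr\big(|v^\top g|\ge\|v\|/H\big)\ge\rho\qquad\text{for every }v\in\mathbb R^r. \tag{3}$$

### 3.2 One Scale Freezes One Round

Apply Lemma 1 with $\gamma=\varepsilon/2$, and define

$$m=2k+\lceil\log D\rceil,\qquad R=\lceil16m/\rho\rceil,\qquad M=2^{m+1+\lceil2\log q\rceil},$$

$$W=2RMH,\qquad \eta=W^{-12q^3},\qquad Q=W^{13q^3}.$$

The noise at one scale is

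$$z=\sum_{i=1}^R t_ig_i, \tag{4}$$

where the $g_i$ are uniform in $\mathcal G$, the $t_i$ are uniform in $\{1,\dots,M\}$, and all are independent.

**Lemma 2** (Freezing). *Assume (3). Let $p$ be any real polynomial on $\mathbb R^r$ of degree at most $q$. With probability at least $1-2^{-m}$ over $z$, the sign of $p$ is constant on the cube $\{x:\|x-z\|\le\eta\}$.*

Two features of the lemma matter. The failure probability is small enough for a union bound over a whole layer. Also, the radius $\eta$ does not depend on the coefficients of $p$, so the lemma can be applied again after any translation and magnification.

Sparse noise together with a tiny label-dependent shift is the form of the test used by Bhattacharyya et al. (2018). Spending one independent summand per unit of degree is the idea behind Viola's (2009) generator. Its use with coding hardness over $\mathbb F_2$ is due to Khot, as reported by Bhattacharyya et al.

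### 3.3 Stacking the Scales

> **Algorithm 1: Sampling an instance**
>
> **Require:** a class $y\in\{+,-\}$.
>
> 1. Draw independent copies $z_1,\dots,z_D$ of (4).
> 2. Set $x^-=\sum_{\ell=1}^D Q^{D+1-\ell}z_\ell$ and $x^+=x^-+\sigma$.
> 3. Return $x^y$, padded with zeros to dimension $d$.

In the satisfiable case, $w$ is usually orthogonal to all $DR$ sampled directions. It then sees only $\sigma$, however large the noise is.

In the unsatisfiable case, $z_1$ determines the answers of the first round. The tests of the second round are therefore chosen independently of $z_2$, which determines their answers, and so on. This resembles the layer-by-layer use of random restrictions by Furst et al. (1984), with scales taking the place of variables. The layerwise view of a network in Proposition 1 is standard (Bartlett et al., 2019).

## 4 Theoretical Consequences for Learning

A *learner with outputs in $\mathcal T(D,k,q)$* is a randomized algorithm that draws examples and runs in time polynomial in $d$ and their bit length. It always returns a description of a member of $\mathcal T(D,k,q)$ that can be evaluated in polynomial time. The training procedure itself is unrestricted and may read every bit of its examples.

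**Theorem 3.** *Let $\varepsilon,\tau,D,k,q$ be as in Theorem 1, and fix $c>0$. Unless NP = RP, no learner with outputs in $\mathcal T(D,k,q)$ achieves advantage at least $d^{-c}$, with probability at least $2/3$, on every $\tau$-separable pair.*

In particular, such a learner cannot guarantee $\mathrm{TPR}\ge\tau+d^{-c}$ in problem (1), although a linear classifier attains $1-\tau$.

The errors of the target can be removed at the price of a few hidden units. A majority vote of $N$ halfspaces is a network with $N$ hidden threshold units.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$, $c>0$ and an odd integer $N>6c/\varepsilon$. Let $D,k,q$ be computable in time $\mathrm{poly}(d)$, with $q\le k$ and $Dk\le d^{1-\varepsilon}$. Unless NP = RP, no learner with outputs in $\mathcal T(D,k,q)$ has the following guarantee. For every input distribution and every majority vote of $N$ halfspaces, given $d^c$ correctly labeled examples, it achieves error at most $1/2-d^{-c}$ with probability at least $2/3$.*

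The bit lengths in the reduction are at most $d^5$, so on these instances a polynomial-time learner draws at most $d^c$ examples for some fixed $c$. Hence targets with any unbounded number of hidden units are NP-hard to weakly learn by polynomial-size ReLU networks of depth $d^{0.99}$.

## 5 Proofs and Technical Details

**Notation.** We write $e_1,e_2,\dots$ for the standard basis vectors. For a multi-index $\alpha$, the corresponding monomial is $x^\alpha$ and its degree is $|\alpha|$. The derivative in direction $v$ is $\partial_v$.

### 5.1 Proof of Lemma 1

Apply Theorem 2. After Gaussian elimination and clearing denominators, $C$ is the column space of an integer $n\times r_0$ matrix $G$ of full column rank. Let $G_1,\dots,G_n$ be its rows, and put $K=\lfloor sn^{1-\gamma}\rfloor+1$.

We may assume that $r_0\ge1$, $s\ge1$ and $K\le n$. Otherwise the answer is known, and we substitute the code spanned by $(1,0)$ or by $(1,1)$, as appropriate, with $s=1$. In particular, $n\ge2$.

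Let $A$ be the largest absolute entry of $G$. Then $\Delta=r_0!\,A^{r_0}$ bounds all minors of $G$. Define

$$H_0=(n+1)(\Delta+1)^{r_0},\qquad \sigma_0=\big(1,\ \Delta+1,\ \dots,\ (\Delta+1)^{r_0-1}\big).$$

**Satisfiable case.** Take a nonzero codeword of weight at most $s$. The rows at which it vanishes have a nonzero common kernel. By Cramer's rule, this kernel contains a nonzero integer vector $w_0$ with $\|w_0\|\le\Delta$. Thus $w_0^\top G_j\ne0$ for at most $s$ indices $j$.

Moreover $w_0^\top\sigma_0\ne0$, since otherwise $\Delta+1$ would divide the first nonzero entry of $w_0$. After a change of sign, $w_0^\top\sigma_0>0$.

**Unsatisfiable case.** We claim that

$$\big|\{j:\ |v^\top G_j|\ge\|v\|/H_0\}\big|\ge K\qquad\text{for every }v\in\mathbb R^{r_0}. \tag{5}$$

This is clear for $v=0$. For $v\ne0$, let $J$ be the set of indices with $|v^\top G_j|<\|v\|/H_0$.

Suppose the rows in $J$ span $\mathbb R^{r_0}$. They then contain an invertible square submatrix, and its inverse has entries of absolute value at most $\Delta$. This gives $\|v\|<r_0\Delta\|v\|/H_0\le\|v\|$, a contradiction.

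Hence some nonzero rational $u$ is orthogonal to all rows in $J$. The nonzero codeword $Gu$ is supported outside $J$ and has weight at least $K$. This proves (5).

**Tensor power.** Let $\nu$ be the least positive integer for which $d=n^\nu$ satisfies $d\ge d_0$ and $\nu\lceil\log H_0\rceil\le d^\gamma$. Since $\nu\le\log d$, both conditions hold once $d$ exceeds a fixed polynomial in $\log H_0$. So $d$ is polynomial in the size of the formula.

Put $r=r_0^\nu$, $H=H_0^\nu$ and $\sigma=\sigma_0^{\otimes\nu}$. Let $\mathcal G$ consist of the $d$ products $G_{j_1}\otimes\dots\otimes G_{j_\nu}$, padded with zero vectors to a length $d'<2d$ that is a power of two. Put $\rho=K^\nu/d'$. The stated bounds on $H$, $\rho$ and the norms follow.

In the satisfiable case take $w=w_0^{\otimes\nu}$. Then $w^\top\sigma>0$, and

$$\Pr(w^\top g\ne0)\le s^\nu/d'\le\rho\,n^{-(1-\gamma)\nu}=\rho d^{-1+\gamma}.$$

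In the unsatisfiable case, regard $v\in\mathbb R^r$ as a $\nu$-linear form on $\mathbb R^{r_0}$. It has absolute value $\|v\|$ at some tuple of basis vectors. Replace these arguments by rows of $G$, one at a time. With the other arguments fixed, the form is a linear functional whose coefficient vector has norm at least the current absolute value. By (5), at least $K$ rows retain a fraction $1/H_0$ of that value. Thus at least $K^\nu$ tuples of rows give absolute value at least $\|v\|/H$, which is (3). ∎

### 5.2 Proof of Lemma 2

We use a quantitative form of the Schwartz–Zippel lemma.

**Lemma 3.** *Let $P$ be a real polynomial in $a$ variables of degree at most $q$, with a coefficient of absolute value at least $\kappa>0$. For $t$ uniform in $\{1,\dots,M\}^a$,*

$$\Pr\big(|P(t)|\ge\kappa W^{-a(q+1)}\big)\ge1-aq/M.$$

*Proof.* First let $a=1$. Suppose that $|P|<\kappa W^{-(q+1)}$ at $q+1$ points of $\{1,\dots,M\}$. Each Lagrange basis polynomial for these points has coefficients of absolute value at most $(M+1)^q$, because its denominator is a nonzero integer. Every coefficient of $P$ is then smaller in absolute value than

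$$(q+1)(M+1)^q\,\kappa W^{-(q+1)}\le\kappa,$$

a contradiction. So at most $q$ points are bad.

For general $a$, regard $P$ as a polynomial in $t_2,\dots,t_a$ whose coefficients are polynomials in $t_1$. Apply the univariate case to the coefficient polynomial that contains the large coefficient of $P$. Except with probability $q/M$, substituting $t_1$ leaves a polynomial with a coefficient of absolute value at least $\kappa W^{-(q+1)}$. Repeat for the other variables. ∎

Lemma 2 is trivial for the zero polynomial, so let $p=\sum_\alpha c_\alpha x^\alpha\ne0$. Note that $W$ is at least each of $4$, $H$, $r+1$, $q+1$, $M+1$ and $\|z\|+1$.

**Step 1: choose an effective degree.** Let $\Lambda=W^{6q^2}$. Choose $\beta$ to maximize $|c_\beta|\Lambda^{|\beta|}$, and put $a=|\beta|\le q$. Rescale $p$ so that $|c_\beta|=1$. Then

$$|c_\alpha|\le\Lambda^{a-|\alpha|}\qquad\text{for all }\alpha. \tag{6}$$

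Write $p=p_0+p_1$, where $p_0$ contains the terms of degree at most $a$. We show that

$$|p_0(z)|\ge W^{-3q^2} \tag{7}$$

with probability at least $1-2^{-m}$. If $a=0$, then $p_0=\pm1$ and (7) always holds. Assume $a\ge1$ in Steps 2 and 3.

**Step 2: expose the directions.** Since $p_0$ has degree $a$, the expression

$$T(v_1,\dots,v_a)=\partial_{v_1}\cdots\partial_{v_a}p_0$$

does not depend on $x$ and is an $a$-linear form. At the tuple of basis vectors listed by $\beta$, its absolute value is $\beta!\ge1$.

We scan $g_1,\dots,g_R$ and replace these basis vectors from left to right. After $j$ replacements, we maintain that the absolute value of $T$ is at least $H^{-j}$.

Suppose $j<a$. With all other arguments fixed, $T$ is a linear functional of argument $j+1$. Its coefficient vector has norm at least $H^{-j}$, because that argument is currently a basis vector. The functional depends only on directions already scanned. By (3), the next direction gives absolute value at least $H^{-j-1}$ with conditional probability at least $\rho$. If it does, we make the replacement. Otherwise we skip it.

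We have $R\rho\ge16m\ge2q$. By the Chernoff bound, the probability of making fewer than $a$ replacements is at most

$$\Pr\big(\mathrm{Bin}(R,\rho)<q\big)\le\exp(-R\rho/8)\le\exp(-2m)\le2^{-m-1}.$$

Otherwise there are distinct indices $i_1,\dots,i_a$ with $|T(g_{i_1},\dots,g_{i_a})|\ge H^{-a}$.

**Step 3: expose the coefficients.** Fix directions for which Step 2 succeeds, and let $P(t)=p_0(\sum_it_ig_i)$. The coefficient of $t_{i_1}\cdots t_{i_a}$ in $P$ is exactly $T(g_{i_1},\dots,g_{i_a})$. Fixing all the other variables $t_i$ does not change this coefficient, because $P$ has total degree at most $a$.

Apply Lemma 3 to the remaining $a$ variables. Except with probability $q^2/M\le2^{-m-1}$,

$$|p_0(z)|\ge H^{-a}W^{-a(q+1)}\ge W^{-q(q+2)}\ge W^{-3q^2}.$$

Together with Step 2, this proves (7) with the claimed probability.

**Step 4: pass to the cube.** Let $\|x-z\|\le\eta$. Both points have norm at most $W$. There are at most $(r+1)^q\le W^q$ monomials of degree at most $q$. Each has absolute value at most $W^q$ at $x$, and its values at $x$ and $z$ differ by at most $qW^{q-1}\eta\le W^q\eta$. By (6),

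$$|p_1(x)|\le W^{2q}/\Lambda\le W^{-4q^2},$$

$$|p_0(x)-p_0(z)|\le W^{2q}\Lambda^q\eta\le W^{-4q^3}\le W^{-4q^2}.$$

Hence $|p(x)-p_0(z)|\le2W^{-4q^2}<W^{-3q^2}$. When (7) holds, $p$ has the sign of $p_0(z)$ throughout the cube. ∎

### 5.3 Proof of Theorem 1

Decreasing $\varepsilon$ strengthens the statement, so assume that it is rational. Apply Lemma 1 with $\gamma=\varepsilon/2$ and a sufficiently large $d_0$. Let $\mathbb P^\pm$ be the distributions of Algorithm 1.

A polynomial restricted to the first $r$ coordinates has no larger degree, so we work in $\mathbb R^r$. We couple $x^+$ and $x^-$ by using the same $z_1,\dots,z_D$.

**Nested cubes.** For $1\le\ell\le D$, put

$$\lambda_\ell=Q^{D+1-\ell},\qquad u_\ell=\sum_{i\le\ell}\lambda_iz_i,\qquad \mathcal C_\ell=\{x:\|x-u_\ell\|\le\eta\lambda_\ell\}.$$

Let $u_0=0$ and $\mathcal C_0=\mathbb R^r$. Since $\eta Q\ge W\ge\|z_{\ell+1}\|+\eta$, we have $\mathcal C_{\ell+1}\subseteq\mathcal C_\ell$. Since $x^-=u_D$ and $\|\sigma\|\le H\le\eta Q$, both $x^-$ and $x^+$ lie in $\mathcal C_D$.

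**Size of the instance.** Both points lie in $\mathcal C_1$, so their norms are at most $Q^DW\le Q^{D+1}$. We have $R\le33md$ and $D\le d$, and therefore

$$\log W=O(k+\log d+d^{\varepsilon/2})=O(kd^{\varepsilon/2}).$$

Each coordinate thus has $O(Dkq^3d^{\varepsilon/2})$ bits, which is at most $Dkq^3d^\varepsilon$ for large $d$. All parameters have polynomial length, and $D$ and $R$ are polynomially bounded. Every random choice is from a set whose size is a power of two. The sampling circuits can therefore be built in polynomial time.

**Completeness.** Suppose the formula is satisfiable, and take $w$ from Lemma 1. We have $R\le17m/\rho$ and $m\le k(3+\log d)$. By a union bound and (2), the probability that some sampled direction is not orthogonal to $w$ is at most

$$DR\rho\,d^{-1+\varepsilon/2}\le17(3+\log d)\,Dk\,d^{-1+\varepsilon/2}\le17(3+\log d)\,d^{-\varepsilon/2}\,\tau\le\tau.$$

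Outside this event, $w^\top x^-=0$ and $w^\top x^+=w^\top\sigma>0$. So the pair is $\tau$-separable.

**Soundness.** Suppose the formula is unsatisfiable, and fix $h\in\mathcal T(D,k,q)$. Let $E_\ell$ be the event that all points of $\mathcal C_\ell$ receive the same answers in the first $\ell$ rounds. This event depends only on $z_1,\dots,z_\ell$, and $E_0$ always holds.

Condition on values of $z_1,\dots,z_{\ell-1}$ for which $E_{\ell-1}$ holds. All points of $\mathcal C_{\ell-1}$ then face the same list of at most $2^k$ polynomials in round $\ell$. The list is determined by the conditioning. For each polynomial $p$ in it, define

$$\tilde p(v)=p(u_{\ell-1}+\lambda_\ell v).$$

This is a fixed polynomial of degree at most $q$, and $z_\ell$ is independent of the conditioning. By Lemma 2, except with probability $2^{-m}$, the sign of $\tilde p$ is constant within distance $\eta$ of $z_\ell$. Equivalently, the sign of $p$ is constant on $\mathcal C_\ell$.

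If this holds for the whole list, then $E_\ell$ holds, because $\mathcal C_\ell\subseteq\mathcal C_{\ell-1}$. Hence $\Pr(E_{\ell-1}\setminus E_\ell)\le2^{k-m}$, and

$$\Pr(E_D\text{ fails})\le D\,2^{k-m}\le2^{-k}.$$

On $E_D$ the classifier is constant on $\mathcal C_D$, which contains both coupled points. Therefore

$$|\mathrm{adv}(h)|\le\Pr\big(h(x^+)\ne h(x^-)\big)\le2^{-k}.\qquad ∎$$

### 5.4 Proof of Theorem 3

Put $k'=k\lceil\log d\rceil^2$. For large $d$ we have $Dk'\le\tau d^{1-\varepsilon/2}$. So Theorem 1 applies to the larger class $\mathcal T(D,k',q)$, and $2^{-k'}=o(d^{-c})$.

Given a formula, build the two samplers and run the learner on them. Estimate the advantage of its output to within $d^{-c}/4$, with failure probability at most $1/100$, using polynomially many fresh samples. Accept if the estimate exceeds $d^{-c}/2$.

A satisfiable formula is accepted with probability at least $2/3-1/100$. For an unsatisfiable formula, every possible output has advantage $o(d^{-c})$, so we accept with probability at most $1/100$. Thus NP ⊆ BPP, which implies NP = RP (Ko, 1982). ∎

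### 5.5 Proof of Theorem 4

Let $d_1$ denote the dimension in Theorem 1. Put $d=Nd_1$ and $k'=k\lceil\log d\rceil^2$, with $D,k,q$ evaluated at $d$. Take $\tau=d_1^{-\varepsilon/3}$. For large $d_1$ we have $\tau\le1/6$ and $Dk'\le\tau d_1^{1-\varepsilon/3}$, so Theorem 1 applies with $\varepsilon/3$.

Generate a labeled example as follows. Draw a uniform class $y$, and let $X\in\mathbb R^d$ be the concatenation of $N$ independent samples from $\mathbb P^y$.

In the YES case, let $F(X)$ be the majority vote of the linear classifier over the $N$ blocks. Given $y$, the blocks are misclassified independently, each with probability at most $\tau$. Hence

$$\Pr(F(X)\ne y)\le2^N\tau^{N/2}=2^Nd_1^{-\varepsilon N/6}=o(d^{-c}).$$

With probability $1-o(1)$, all $d^c$ training examples coincide with examples labeled by $F$. So with probability at least $2/3-o(1)$, the learner returns a classifier whose error against $y$ is at most $1/2-d^{-c}+o(d^{-c})$.

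In the NO case, let $h\in\mathcal T(D,k,q)$ be any classifier on $\mathbb R^d$. Fixing all blocks but one gives a member of $\mathcal T(D,k',q)$ on $\mathbb R^{d_1}$. Change the blocks from $\mathbb P^-$ to $\mathbb P^+$ one at a time. Each change moves $\Pr(h=1)$ by at most $2^{-k'}$. The error of $h$ is therefore at least $1/2-N2^{-k'}=1/2-o(d^{-c})$.

Fresh samples distinguish the two cases, as in Section 5.4. ∎

### 5.6 Proofs of Propositions 2 and 3

**Proposition 2.** Draw $Cd$ examples from each class, for a large constant $C$. With probability at least $(1-\tau)^{2Cd}=2^{-O(\tau d)}$, the promised classifier is correct on all of them. Conditioned on this event, they are independent samples from the two classes restricted to correctly classified points.

Linear programming then finds a consistent linear classifier. By the VC bound (Blumer et al., 1989), with probability at least $1/2$ its error on each restricted class is at most $1/20$. In that case its advantage is at least $1-2(1/20+\tau)\ge0.88$. Repeat $2^{O(1+\tau d)}$ times, and choose the best candidate on a fresh sample of polynomial size. ∎

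**Proposition 3.** Put $j=\lfloor k-\log d\rfloor$. Using $2^j-1$ threshold tests per coordinate, one round reveals the next $j$ bits of every coordinate. After $D$ rounds the input is known. So $\mathcal T(D,k,q)$ realizes every classifier on these inputs.

The NO case now says that $\mathbb P^+$ and $\mathbb P^-$ have total variation distance at most $2^{-k}<1/3$. In the YES case, the distance is at least $1-2\tau\ge2/3$. This is an instance of Statistical Difference, which lies in coAM (Sahai and Vadhan, 2003; Fortnow, 1987). Its NP-hardness would give coNP ⊆ AM and collapse the polynomial hierarchy (Boppana et al., 1987). ∎

## 6 Conclusion

The hardness of learning under a false-positive tolerance survives approximation, relaxation of the constraint, and massive overparameterization. A nearly perfect linear classifier may exist while it is NP-hard to beat guessing with any network whose depth times log-size is at most $\tau d^{1-\varepsilon}$. The same construction gives hardness for very small noise-free target networks.

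The result has two limits. First, the hard distributions have very small margins, and Proposition 3 shows that their fine precision is unavoidable for the class $\mathcal T(D,k,q)$. Second, the proof does not cover exactly evaluated transcendental functions, such as Gaussian kernels or sigmoid units. Whether NP-hardness extends to those models remains open.

## References

- M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans and T. Pitassi. The complexity of properly learning simple concept classes. *JCSS*, 2008.
- B. Applebaum, B. Barak and D. Xiao. On basing lower-bounds for learning on worst-case assumptions. *FOCS*, 2008.
- P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- S. Ben-David, N. Eiron and P. Long. On the difficulty of approximately maximizing agreements. *JCSS*, 2003.
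- A. Bhattacharyya, S. Ghoshal and R. Saket. Hardness of learning noisy halfspaces using polynomial thresholds. *COLT*, 2018. arXiv:1707.01795.
- A. Blum and R. Rivest. Training a 3-node neural network is NP-complete. *Neural Networks*, 1992.
- A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
- R. Boppana, J. Håstad and S. Zachos. Does co-NP have short interactive proofs? *Information Processing Letters*, 1987.
- A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.
- A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. *COLT*, 2021.
- V. Feldman, P. Gopalan, S. Khot and A. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM J. Computing*, 2009.
- L. Fortnow. The complexity of perfect zero-knowledge. *STOC*, 1987.
- M. Furst, J. Saxe and M. Sipser. Parity, circuits, and the polynomial-time hierarchy. *Mathematical Systems Theory*, 1984.
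- S. Ghoshal and R. Saket. Hardness of learning DNFs using halfspaces. *STOC*, 2021.
- V. Guruswami and P. Raghavendra. Hardness of learning halfspaces with noise. *SIAM J. Computing*, 2009.
- I. M. Hair and A. Sahai. Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more. arXiv:2612.12869, 2026.
- S. Hirahara. NP-hardness of learning programs and partial MCSP. *FOCS*, 2022.
- M. Kearns and M. Li. Learning in the presence of malicious errors. *SIAM J. Computing*, 1993.
- S. Khot and R. Saket. On the hardness of learning intersections of two halfspaces. *JCSS*, 2011.
- K.-I. Ko. Some observations on the probabilistic algorithms and NP-hard problems. *Information Processing Letters*, 1982.
- R. Livni, S. Shalev-Shwartz and O. Shamir. On the computational efficiency of training neural networks. *NeurIPS*, 2014.
- P. Rigollet and X. Tong. Neyman–Pearson classification, convexity and stochastic constraints. *JMLR*, 2011.
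- A. Sahai and S. Vadhan. A complete problem for statistical zero knowledge. *JACM*, 2003.
- C. Scott and R. Nowak. A Neyman–Pearson approach to statistical learning. *IEEE Trans. Information Theory*, 2005.
- S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. *COLT*, 2023.
- E. Viola. The sum of $d$ small-bias generators fools polynomials of degree $d$. *Computational Complexity*, 2009.
- A. Zhang, N. Li, J. Pu, J. Wang, J. Yan and H. Zha. $\tau$-FPL: Tolerance-constrained learning in linear time. *AAAI*, 2018. arXiv:1801.04701.
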